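# Predetermined Stepsizes for SGD on Large Least Squares: Spectral Lower Bounds and Batch-Size Criticality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paquette, Lee, Pedregosa and Paquette used a Volterra equation to compute average-case rates for constant-stepsize SGD on random least squares problems with $n$ samples. We determine how far these rates can be improved by changing the singular vectors of the data and by using any predetermined stepsize schedule, including unbounded ones. Our results concern the expected loss of the last iterate, with isotropic initialization and batch size $\beta=o(n)$.

When the limiting nonzero spectrum is separated from zero, no data matrix with that spectrum and no schedule beats the best exponent of the Volterra equation. At a regular hard edge there is instead a transition that depends on $\beta$. For square Gaussian data and noiseless targets, the best possible loss after $1\le t\le n^{2-\delta}/\beta$ epochs is $\min\{t^{-3/2},(n/\beta t)^3\}$, up to a factor $n^{o(1)}$. For $\beta\ge n^\delta$, solving this problem to high accuracy takes $n^{3+o(1)}/\beta^2$ iterations per digit. The speedup from minibatching is therefore quadratic.

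## 1 Introduction

The loss of stochastic gradient descent (SGD) on a large least squares problem can be predicted from the spectrum of the Hessian. Paquette, Lee, Pedregosa and Paquette [1] proved this for orthogonally invariant data, a constant stepsize, and batches of size $\beta\le n^{1/5-\delta}$. Their limiting loss solves a Volterra equation in which $\beta$ does not appear. It decays at an explicit exponential rate when the spectrum has a gap at zero, and polynomially for square Gaussian data.

Later work allows more general data, bounded schedules, and batches of any size $n^a$ with $a<1$ [2, 3]. These theorems describe a given schedule over a fixed number of epochs. They leave open whether other singular vectors could give faster convergence. They also exclude the very long steps that accelerate gradient descent on quadratics [4, 5].

We address both possibilities with one inequality, which compares a step of SGD on arbitrary data with a step of a discrete Volterra dynamics. With a spectral gap, it shows that *the average case is the best case*. At a hard edge, it shows that long steps cannot improve the order of the loss until about $\beta$ eigendirections remain unresolved. From then on they do help, and we construct a schedule that attains the optimal exponent.

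**Notation.** The constants $c,C>0$ may depend on the fixed parameters of a statement. They never depend on $n$, $\beta$, the horizon or the schedule. We write $a\asymp b$ for $cb\le a\le Cb$. For matrices, $\le$ is the entrywise order and $\preceq$ is the semidefinite order.

### 1.1 Problem setting

Let $A\in\mathbb R^{n\times d}$ have rows $a_i^T$, and put $H=\frac1nA^TA$. As in [1], the objective and the iteration are
$$
f(\boldsymbol x)=\frac1{2n}\|A\boldsymbol x-\boldsymbol b\|^2,\qquad \boldsymbol b=A\tilde{\boldsymbol x}+\sqrt n\,\boldsymbol\xi,\qquad
\boldsymbol x_{k+1}=\boldsymbol x_k-\frac{\gamma_k}{n}\sum_{i\in B_k}a_i(a_i^T\boldsymbol x_k-b_i).
$$
The batches $B_k$ are independent uniform subsets of size $\beta$. With $\zeta=\beta/n$, a run of $k$ iterations lasts $t=k\zeta$ epochs.

A *schedule* is any real sequence $(\gamma_k)$. It may depend on $A$ and on the horizon, but not on $\boldsymbol x_0$, $\tilde{\boldsymbol x}$, $\boldsymbol\xi$ or the batches.

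**Assumption 1.1 (Initialization and noise).** The vectors $\boldsymbol x_0-\tilde{\boldsymbol x}$ and $\boldsymbol\xi$ are centered, with covariances $\frac RdI$ and $\frac{\tilde R}nI$, where $R+\tilde R>0$. They are independent of each other and of the batches.

We condition on $A$ throughout and study $\Psi_k=\mathbb E[f(\boldsymbol x_k)-\min f]$. Let $\lambda_1\le\dots\le\lambda_m$ be the nonzero eigenvalues of $H$. We consider two kinds of spectra.

**Assumption 1.2 (Spectral gap).** We have $d/n\to r\in(0,\infty)$. The empirical spectral measure of $H$ converges weakly to a compactly supported $\mu\ne\delta_0$. The restriction of $\mu$ to $(0,\infty)$ has support with endpoints $0<\lambda^-\le\lambda^+$.

**Assumption 1.3 (Hard edge).** The matrix $A$ is square and invertible, and $\lambda_n\le C$. For some $\alpha\in(0,1)$ there is a measure $\mu$ with density $\asymp x^{\alpha-1}$ on $(0,1]$ such that
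$$
\sup_{0<x\le1}\big|\#\{j:\lambda_j\le x\}-n\mu((0,x])\big|\le n^{o(1)}.
$$

Neither assumption restricts the singular vectors. We call $A$ *delocalized* if its matrix $U$ of left singular vectors satisfies $\max U_{ij}^2\le n^{-1+o(1)}$.

**Examples of data distributions.** Standard Gaussian matrices satisfy Assumption 1.2 when $r\ne1$. Square ones are delocalized and satisfy Assumption 1.3 with $\alpha=\frac12$ (Appendix D). Every $\alpha\in(0,1)$ arises from a planted spectrum, with Haar singular vectors and eigenvalues at the quantiles of $\mu$.

### 1.2 Main contributions

**The Volterra rate cannot be improved in the presence of a gap.** Recall from [1] the critical stepsize $\gamma_*$ and the Malthusian exponent $\lambda^*(\gamma)$. For $\gamma>\gamma_*$ they satisfy $\lambda^*<\lambda^-$ and
$$
\frac1{\gamma_*}=\frac r2\int_{(0,\infty)}\frac{x^2\,d\mu}{x-\lambda^-},\qquad \frac1\gamma=\frac r2\int_{(0,\infty)}\frac{x^2\,d\mu}{x-\lambda^*}.
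$$
For $0\le\gamma\le\gamma_*$, set $\lambda^*=\lambda^-$. Put $\rho(\gamma)=2\gamma\lambda^*(\gamma)$ and $\rho_{\max}=\sup_{\gamma\ge0}\rho(\gamma)$. In [1], $\rho(\gamma)$ is the rate per epoch on orthogonally invariant data, when $n\to\infty$ and then $t\to\infty$.

**Theorem 1.1 (The average case is the best case).** *Suppose Assumptions 1.1 and 1.2 hold and $\beta=o(n)$. For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$, every schedule and every $k\ge0$,*
$$
\Psi_k\ge cR\,e^{-(\rho_{\max}+\varepsilon)k\zeta}.
$$
*For a fixed constant stepsize $\gamma>0$, the same holds with $\rho(\gamma)$ in place of $\rho_{\max}$.*

**A transition governed by the batch size.** Under Assumption 1.3, define
$$
L=(\beta/n)^{1/\alpha},\qquad \ell(t)=\min\Big\{\frac1t,\frac1{Lt^2}\Big\},\qquad F(x)=Rx^{1+\alpha}+\tilde Rx^\alpha .
$$
About $\beta$ eigenvalues lie below $L$, and $F(x)$ is the order of the initial loss carried by eigenvalues below $x$. The Volterra equation gives a loss of order $F(1/t)$ [1, Appendix E].

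**Theorem 1.2 (Batch-size criticality).** *Suppose Assumptions 1.1 and 1.3 hold and $\beta=o(n)$. Fix $\delta,\varepsilon>0$. The following hold for all large $n$ and all $k$ with $t=k\zeta\ge1$ and $n\,\ell(t)^\alpha\ge n^\delta$.*

*(a) Every constant stepsize, even one depending on $n$, has $\Psi_k\ge cF(1/t)$. If $t\le1/L$, so does every schedule.*

*(b) Every schedule has $\Psi_k\ge n^{-\varepsilon}F(\ell(t))$.*

*(c) If $A$ is delocalized, an explicit schedule depending only on $n,\beta,k,\alpha,\varepsilon$ has $\Psi_k\le n^{\varepsilon}F(\ell(t))$.*

Thus the optimal decay exponent doubles at $t=1/L$. This time diverges with $n$, so a limit on a fixed time interval does not detect the transition.

| | Loss, $t\le(n/\beta)^2$ | Loss, $t\ge(n/\beta)^2$ | Iterations per digit |
|---|---|---|---|
| Constant stepsize, at least | $Rt^{-3/2}+\tilde Rt^{-1/2}$ | $Rt^{-3/2}+\tilde Rt^{-1/2}$ | $n^3/\beta$ |
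| **Best schedule** | $Rt^{-3/2}+\tilde Rt^{-1/2}$ | $R(\frac n{\beta t})^3+\tilde R\frac n{\beta t}$ | $n^3/\beta^2$ |

*Table 1. Square Gaussian data, up to factors $n^{o(1)}$, in the ranges of Theorem 3.1.*

**Related work.** *Spectral bounds.* The mean iterate follows gradient descent, which yields the bound $2\gamma\lambda^-$ on the rate (see [6] for the Kaczmarz method). That bound is not sharp above $\gamma_*$, and it does not limit unbounded schedules. Exact second-moment analyses with a constant stepsize [7, 8] use an operator that depends on all the rows. Test matrices for this operator give necessary conditions for stability [8].

*Batch size.* With constant parameters, the known speedup from minibatching is linear and then saturates [9, 10]. Momentum can accelerate even single-sample SGD [11], but it lies outside the class considered here.

*Long steps.* Chebyshev stepsizes go back to Young [4]. Agarwal, Goel and Zhang [5] proved stability under additive perturbations for the Lebedev–Finogenov ordering. Our construction borrows the idea of following one long step by many short ones [12], and that of recursively nested schedules [13]. Recent work on long stochastic steps includes [14, 15, 16]. The lower bound of [15] is a worst-case bound over smooth convex problems with additive noise. Ours holds for each matrix with the given spectrum, under its own sampling noise.

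*Techniques.* Weighted products of Cholesky pivots appear as capacities in operator scaling [17]. Logarithmic potentials are used to study stepsizes in [18].

## 2 Dynamics of SGD: comparison with the Volterra matrix

This section proves the comparison inequality and outlines its use. The appendices complete the proofs of both theorems.

**Step 1: Change of basis.** Work on the range of $H$, in a basis where $H=\operatorname{diag}(\lambda_j)$. Put
$$
\eta_k=\gamma_k\zeta,\qquad \widehat H_k=\frac1\beta\sum_{i\in B_k}a_ia_i^T,\qquad s=\frac{n-\beta}{\beta(n-1)}.
$$
Let $a$ be a uniformly chosen row. By the variance formula for sampling without replacement, a step $\eta$ maps a second-moment matrix $\Sigma$ to
$$
\Sigma'=\mathbb E[(I-\eta\widehat H)\Sigma(I-\eta\widehat H)]=(I-\eta H)\Sigma(I-\eta H)+s\eta^2\big(\mathbb E[aa^T\Sigma aa^T]-H\Sigma H\big).\tag{1}
$$
Let $\Sigma_k$ follow this recursion.

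The error at time $k$ is $\prod_{i<k}(I-\eta_i\widehat H_i)(\boldsymbol x_0-\tilde{\boldsymbol x})$ plus a function of $\boldsymbol\xi$ and the batches. The two parts are uncorrelated. Hence $2\Psi_k\ge\operatorname{tr}(H\Sigma_k)$ with $\Sigma_0=\frac RdI$.

Under Assumption 1.3 the system is consistent, with solution $\tilde{\boldsymbol x}+\sqrt nA^{-1}\boldsymbol\xi$. There we take $\Sigma_0=\frac1n(RI+\tilde RH^{-1})$, for which $2\Psi_k=\operatorname{tr}(H\Sigma_k)$.

**Step 2: The comparison inequality.** Define the *Volterra matrix* $T=T_\eta$ by
$$
T_{jj}=(1-\eta\lambda_j)^2,\qquad T_{jl}=s\eta^2\lambda_j\lambda_l\quad(j\ne l).
$$
The key lemma of [1] replaces $U_{ij}^2$ by $1/n$. If $U_{ij}^2=1/n$ exactly, then $a_i^T\operatorname{diag}(u)a_i=\sum_j\lambda_ju_j$ for every $i$, and (1) maps $\operatorname{diag}(u)$ to $\operatorname{diag}(Tu)$.

For general data, $\Sigma_k$ is not diagonal. We follow its *pivots*
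$$
p_j(\Sigma)=\min\{v^T\Sigma v:\ v_j=1,\ v_l=0\text{ for }l>j\}.
$$

**Proposition 2.1 (Key inequality).** *Let $m\ge2$, $\beta<n$, $\eta\in\mathbb R$ and $\Sigma\succ0$. Then $\Sigma'\succ0$. The increments $\Delta_j=\log\big(p_j(\Sigma')/p_j(\Sigma)\big)$ satisfy, for every probability vector $\pi$,*
$$
\sum_{j,l}T_{jl}\sqrt{\pi_j\pi_l}\;e^{-(\Delta_j+\Delta_l)/2}\le1.\tag{2}
$$

*Proof.* Write $\Sigma=B^TB$ with $B$ upper triangular and $B_{jj}=\sqrt{p_j(\Sigma)}$. Fix numbers $w_j\ge0$. Let the $j$-th column of $W$ be $w_j$ times a minimizer for $p_j(\Sigma')$, so that $W$ is upper triangular.

Put $z_j=B_{jj}w_j$, $X=Ba$ and $Y=W^Ta$. The matrix $M=\mathbb E[XY^T]=BHW$ is upper triangular with diagonal $(\lambda_jz_j)$. By (1),
$$
\sum_jw_j^2p_j(\Sigma')=\operatorname{tr}(W^T\Sigma'W)=\|B(I-\eta H)W\|_F^2+s\eta^2\big(\mathbb E[\|X\|^2\|Y\|^2]-\|M\|_F^2\big).
$$
Keeping only diagonal entries, the first term is at least $\sum_jT_{jj}z_j^2$. Lagrange's identity and Jensen's inequality give
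$$
\mathbb E[\|X\|^2\|Y\|^2]=\mathbb E\Big[(X^TY)^2+\sum_{j<l}(X_jY_l-X_lY_j)^2\Big]\ge(\operatorname{tr}M)^2+\sum_{j<l}M_{jl}^2 .
$$
So the second term is at least $s\eta^2\sum_{j\ne l}\lambda_j\lambda_lz_jz_l$. Therefore
$$
\sum_jw_j^2p_j(\Sigma')\ge z^TTz.
$$

Suppose $\eta\ne0$ and $p_j(\Sigma')=0$ for some $j$. Sending $w_j\to\infty$, with the other weights equal to one, contradicts this inequality. Thus all pivots are positive and $\Sigma'\succ0$, which is also clear for $\eta=0$. Taking $w_j^2=\pi_j/p_j(\Sigma')$ gives (2). ∎

For a set $S$ of at least two indices, let $\Delta(S)$ be the average of $\Delta_j$ over $S$. Applying (2) to the uniform distribution on $S$, followed by Jensen's inequality, gives
$$
\Delta(S)\ge\log\Big(\min_{j\in S}(1-\eta\lambda_j)^2+s(|S|-1)\eta^2\min_{j\in S}\lambda_j^2\Big).\tag{3}
$$
In particular, $\Delta(S)\ge0$ when $\eta\le0$.

**Step 3: From pivots to function values.** Since $\Sigma_{jj}\ge p_j$, the weighted AM–GM inequality gives $\operatorname{tr}(H\Sigma)\ge\prod_{\pi_j>0}(\lambda_jp_j/\pi_j)^{\pi_j}$. Consequently, for a fixed $\pi$,
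$$
\sum_j\pi_j\Delta_j\ge-\varrho\ \text{ at every step}\quad\Longrightarrow\quad 2\Psi_k\ge e^{-k\varrho}\min_{\pi_j>0}\frac{\lambda_j(\Sigma_0)_{jj}}{\pi_j}.\tag{4}
$$

For a constant stepsize this is exact in every dimension. Take $\sqrt\pi$ to be a Perron vector of $T$. Jensen's inequality in (2) then gives $\sum_j\pi_j\Delta_j\ge\log\|T\|$. Hence $\liminf_k\Psi_k^{1/k}\ge\|T\|$ for all data when $R>0$, with equality if $U_{ij}^2=1/n$ and $\tilde R=0$.

**Step 4: Choice of the weights and of the schedule.** To bound all schedules, we need one $\pi$ that works for every $\eta$. With a gap, it comes from a minimax argument. At a hard edge, we put a power law with tail exponent just under $\frac12$ on the eigenvalues below $L$. This blocks the longest steps. Weights above $L$ block intermediate steps through the sampling noise.

The matching schedule uses the same division of the spectrum. Ordinary steps relax the directions above $L$ in about $1/L$ epochs. Only about $\beta$ directions then remain, so one batch supplies a useful gradient on them. Chebyshev iteration reaches level $\ell$ with about $\sqrt{L/\ell}$ long steps. Each must be followed by a new relaxation, for a total of $(L\ell)^{-1/2}$ epochs.

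## 3 Explicit formulas for isotropic features

For a Marchenko–Pastur spectrum with $r\ne1$, the formulas of [1, Section 3] give $\gamma_*=2/(\sqrt r(r-\sqrt r+1))$ and
$$
\rho_{\max}=\max_{\gamma_*\le\gamma\le2/r}\ \gamma\Big(1-\frac{r\gamma}2\Big)\Big(1+r+\sqrt{(1+r)^2-8/\gamma}\Big).
$$
For square matrices we obtain the following.

**Theorem 3.1 (Square Gaussian data).** *Let $A$ be $n\times n$ with independent standard Gaussian entries. Suppose Assumption 1.1 holds and $\beta=o(n)$, and fix $\delta,\varepsilon>0$. With probability tending to one, the following hold.*

*(i) For $1\le t=k\zeta\le n^{2-\delta}/\beta$, the infimum of $\Psi_k$ over all schedules is within a factor $n^\varepsilon$ of*
$$
R\min\Big\{t^{-3/2},\Big(\frac n{\beta t}\Big)^3\Big\}+\tilde R\min\Big\{t^{-1/2},\frac n{\beta t}\Big\}.
$$

*(ii) Let $\beta\ge n^\delta$ and $0<\mathrm{tol}\le n^{-4}$. The least $k$ for which some schedule achieves $\Psi_k\le\mathrm{tol}\cdot\Psi_0$ is within a factor $n^\varepsilon$ of $n^3\beta^{-2}\log(1/\mathrm{tol})$. Every constant stepsize needs $k\ge n^{3-\varepsilon}\beta^{-1}\log(1/\mathrm{tol})$.*

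**Conclusion and future work.** For predetermined schedules and $\beta=o(n)$, the best rate of [1] is optimal when the spectrum has a gap. At a regular hard edge, its order is optimal up to $(n/\beta)^{1/\alpha}$ epochs, after which the exponent can be doubled on delocalized data. We have not determined the $n^{o(1)}$ factors, and our schedule has large constants. The lower bounds concern expectations and do not cover stepsizes chosen from the observed iterates.

---

# Supplementary material

Appendix A proves Theorem 1.1. Appendices B and C prove the lower and upper bounds of Theorem 1.2. Appendix D proves Theorem 3.1. Throughout, $n$ is large, so $\frac1{2\beta}\le s\le\frac1\beta$.

## A Lower bound with a spectral gap

Let $\mathcal I=[\lambda^-/2,\lambda^++1]$. Let $\mathcal C$ be the convex set of continuous functions $g>0$ on $\mathcal I$ with $\int_{\mathcal I}g\,d\mu=1$. Define
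$$
a(g)=\int_{\mathcal I}xg\,d\mu,\qquad b(g)=r\Big(\int_{\mathcal I}x\sqrt g\,d\mu\Big)^2,\qquad\Phi(\gamma,g)=-2\gamma a(g)+\gamma^2b(g).
$$

**Lemma A.1.** *For $\gamma\ge0$ we have $\sup_{\mathcal C}\Phi(\gamma,\cdot)\ge-\rho(\gamma)$. Moreover, $\inf_{\mathcal C}a^2/b\le\rho_{\max}$.*

*Proof.* For $\gamma\le\gamma_*$, let $g\,d\mu$ concentrate at $\lambda^-$.

For $\gamma>\gamma_*$, take $\sqrt g$ proportional to $\phi=x/(x-\lambda^*)$ on $[\lambda^-,\lambda^+]$. Integrating against $\mu$ over $\mathcal I$, we have $\int x\phi=2/(\gamma r)$ and $\int x\phi^2=\int x\phi+\lambda^*\int\phi^2$. These give $\Phi=-2\gamma\lambda^*$.

For the second claim, let $\Gamma=(\rho_{\max}+1)/\lambda^-$ and $0<\varepsilon<1$. The function $\Phi$ is continuous, convex in $\gamma$ and concave in $g$, and $[0,\Gamma]$ is compact. By the minimax theorem [19], $\sup_g$ and $\min_{\gamma\in[0,\Gamma]}$ commute. So some $g$ has $\Phi(\cdot,g)\ge-\rho_{\max}-\varepsilon$ on $[0,\Gamma]$.

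The unconstrained minimizer $a/b$ lies in this interval, since otherwise $\Phi(\Gamma,g)\le-\Gamma a\le-\rho_{\max}-1$. Hence $a^2/b\le\rho_{\max}+\varepsilon$. ∎

*Proof of Theorem 1.1.* Fix $g\in\mathcal C$, and take $\pi_j$ proportional to $g(\lambda_j)\mathbf 1_{\lambda_j\in\mathcal I}$. Then $\pi_j\asymp1/n$ on its support. Weak convergence and $s\beta\to1$ give
$$
a_n:=\sum_j\pi_j\lambda_j\to a(g),\qquad\Theta:=\sum_{j\ne l}T_{jl}\sqrt{\pi_j\pi_l}=\zeta\gamma^2b_n,\qquad b_n\to b(g),
$$
where $b_n$ does not depend on $\gamma$. Fix a small $\delta>0$ and consider one step $\eta=\gamma\zeta$.

**Case 1: $\eta\le0$ or $\eta>\delta^2$.** Let $m'=\lfloor1/\max\pi_j\rfloor\ge cn$. A probability vector bounded by $1/m'$ is a convex combination of uniform distributions on $m'$-subsets $S$ of its support. Each such $S$ has $\Delta(S)\ge0$ by (3). Indeed, for $\eta>\delta^2$ the second term inside the logarithm is at least $c\delta^4/\zeta\ge1$. Hence $\sum\pi_j\Delta_j\ge0$.

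**Case 2: $0<\eta\le\delta^2$.** Choose $\nu\in(0,1]$ with $\nu\Theta=\min\{\Theta,\delta\}$. On the support of $\pi$, put
$$
q_j=\nu\sum_{l\ne j}T_{jl}\sqrt{\pi_l/\pi_j}.
$$
Then $\sum\pi_jq_j=\nu\Theta$. The $q_j$ are comparable to one another, so $q_j\le C\delta<1$.

Multiply the off-diagonal terms of (2) by $\nu$ and use $e^{y}\ge1+y$ twice:
$$
1\ge\sum_j\pi_j\big[T_{jj}e^{-\Delta_j}+q_j(1-\Delta_j)\big]\ge\sum_j\pi_j\Big[1-\Delta_j+(1-q_j)\log\frac{T_{jj}}{1-q_j}\Big].
$$
Since $0<T_{jj}\le1$, it follows that
$$
\sum_j\pi_j\Delta_j\ge\sum_j\pi_j(\log T_{jj}+q_j-q_j^2)\ge-2\eta a_n-C\eta^2+(1-C\delta)\min\{\Theta,\delta\}.
$$
If $\Theta\ge\delta$, this is nonnegative. Otherwise it equals
$$
\zeta\Big(-2\gamma a_n+\gamma^2\big[(1-C\delta)b_n-C\zeta\big]\Big).\tag{5}
$$

Minimizing (5) over $\gamma$ shows that, in both cases,
$$
\sum_j\pi_j\Delta_j\ge-\zeta\,(1+C\delta+o(1))\,a(g)^2/b(g).
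$$
Choose $g$ by Lemma A.1, then take $\delta$ small and apply (4). The minimum in (4) is at least $cR$.

For a fixed $\gamma>0$, the bound (5) applies for all large $n$. The first part of Lemma A.1 then gives the rate $\rho(\gamma)$. ∎

## B Lower bounds at a hard edge

Fix $\delta\in(0,1)$ and set $x_{\min}=n^{-(1-\delta)/\alpha}$. For $z\in[x_{\min},\frac12]$ and $h\in[n^{-\delta/2},1]$, Assumption 1.3 gives
$$
\#\{j:z<\lambda_j\le(1+h)z\}\asymp hnz^\alpha.\tag{6}
$$

**Proposition B.1.** *Fix $\theta\in(0,\frac12)$. For all $x\in[x_{\min},\frac18]$, all schedules and all $t=k\zeta\ge0$,*
$$
\Psi_k\ge cF(x)\exp\big(-Ct\max\{x,\,x^\theta L^{1-\theta}\}\big).
$$
*For constant stepsizes, $\Psi_k\ge cF(x)e^{-Ctx}$.*

Put $z_0=\max\{2x,C_0L\}\le\frac14$, where $C_0$ is a large constant. We weight the spectrum above and below $z_0$ separately. In the next two lemmas, $\eta>0$.

### B.1 Directions dominated by sampling noise

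Let $z_i=2^iz_0$ for $0\le i\le M$, where $z_M\in(\frac14,\frac12]$. Define
$$
S_i=\{j:z_i<\lambda_j\le2z_i\},\qquad w_i=2^{-i(1+\alpha/2)}+z_0\mathbf 1_{i=M},\qquad\Phi_1=\sum_iw_i\Delta(S_i).
$$

**Lemma B.2.** *We have $\Phi_1\ge\frac14\min\{\eta z_0,1\}-Cz_0\zeta$.*

*Proof.* Put $y_i=\eta z_i$. By (6), there is a constant $c_1>0$ with $s(|S_i|-1)\ge\Lambda_i:=c_1z_i^\alpha/\zeta$. Since $\Lambda_0\ge c_1C_0^\alpha$, we may assume $\Lambda_0\ge64$.

By (3), $\Delta(S_i)\ge\log(1-4y_i+\Lambda_iy_i^2)$. Therefore
$$
\Delta(S_i)\ge-8y_i\ \text{ always},\qquad\Delta(S_i)\ge\tfrac14\min\{\Lambda_iy_i^2,1\}\ \text{ if }\Lambda_iy_i\ge8.\tag{7}
$$
The last condition holds whenever $\Lambda_iy_i^2\ge1$. By the first bound, any subsum of $\Phi_1$ is at least $-C_1y_0$, where $C_1$ depends only on $\alpha$. Note that $\Lambda_iy_i^2=2^{i(2+\alpha)}\Lambda_0y_0^2$. There are three cases.

- **$\Lambda_0y_0^2\ge1$.** Every $\Delta(S_i)$ is at least $\frac14$, so $\Phi_1\ge\frac14$.
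- **$\Lambda_0y_0^2<1\le\Lambda_My_M^2$.** Some $i$ has $1\le\Lambda_iy_i^2<8$. Then $\Delta(S_i)\ge\frac14$ and $w_i\ge\sqrt{\Lambda_0/8}\,y_0$. For large $C_0$ this gives $\Phi_1\ge y_0$.
- **$\Lambda_My_M^2<1$.** We have $\Lambda_My_M\ge c\gamma$. If $\gamma$ exceeds a large constant $C_2$, then (7) gives $w_M\Delta(S_M)\ge c\gamma y_0$, so $\Phi_1\ge y_0$. If $\gamma\le C_2$, then $y_0\le C_2z_0\zeta$, and $\Phi_1\ge-C_1y_0$ suffices. ∎

### B.2 Slow directions

Partition $(x,z_0]$ into intervals $J$ whose endpoints have a common ratio $1+h$, with $n^{-\delta/2}\le h\le2n^{-\delta/2}$. Define
$$
S_J=\{j:\lambda_j\in J\},\qquad w_J=\theta x^\theta\int_Jz^{-1-\theta}dz,\qquad\Phi_2=\sum_Jw_J\Delta(S_J).
$$

**Lemma B.3.** *We have $\Phi_2\ge-C_3(x/z_0)^\theta\min\{\eta z_0,1\}$ for a constant $C_3$.*

*Proof.* Let $z\in J$ and $y=\eta z$. Every $j\in S_J$ has $|\eta\lambda_j-y|\le hy$.

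If $|1-y|\ge\sqrt h$, then $hy\le2\sqrt h\min\{y,1\}\,|1-y|$, and we use the first term in (3). If $|1-y|<\sqrt h$, the second term in (3) gives $\Delta(S_J)\ge\log(s/4)\ge-\log(8n)$. In both cases,
$$
\Delta(S_J)\ge2\log|1-y|-E(y),\qquad E(y)=C\sqrt h\min\{y,1\}+\log(8n)\mathbf 1_{|1-y|<\sqrt h}.
$$
Integrating over $z$ yields
$$
\Phi_2\ge\theta(\eta x)^\theta\int_{\eta x}^{\eta z_0}\big(2\log|1-y|-E(y)\big)\,y^{-1-\theta}dy.\tag{8}
$$
The contribution of $E$ to this integral is at most $C\sqrt h\log n\,\min\{\eta z_0,1\}^{1-\theta}$, and $\sqrt h\log n\to0$.

We use the classical integral
$$
\int_0^\infty\log|1-y|\,y^{-1-\theta}dy=\frac\pi\theta\cot(\pi\theta)>0 .
$$
Its integrand is negative on $(0,2)$ and positive afterwards. Fix $Y\ge2$ such that the integral over $(0,Y)$ is positive.

- If $\eta x\ge2$, then every $\Delta(S_J)\ge0$ by (3).
- If $\eta x<2$ and $\eta z_0\ge Y$, then the integral in (8) is at least a positive constant minus $o(1)$. So $\Phi_2\ge0$.
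- If $\eta z_0<Y$, then (8) gives $\Phi_2\ge-C(\eta x)^\theta(\eta z_0)^{1-\theta}=-C(x/z_0)^\theta\eta z_0$. ∎

### B.3 Conclusion of the lower bounds

*Proof of Proposition B.1.* The two lemmas give
$$
\Phi_2+4C_3(x/z_0)^\theta\Phi_1\ge-C\zeta x^\theta z_0^{1-\theta}.
$$
By (3), this also holds for $\eta\le0$.

The left side equals $W\sum\pi_j\Delta_j$, where $W\asymp1$ and the probability vector $\pi$ does not depend on $\eta$. By (6), $\pi_j\le C/(nx^\alpha)$. On the support of $\pi$ we have $\lambda_j(\Sigma_0)_{jj}\ge(Rx+\tilde R)/n$. Now (4) gives the first claim.

Suppose next that $\gamma$ is constant. If $\gamma\le0$ or $\gamma>C_2$, then $\Delta(S_M)\ge0$ by (3) and (7), so $\Psi_k\ge c(R+\tilde R)\ge cF(x)$. Otherwise (3) gives $\Delta(S)\ge-C\zeta x$ for $S=\{j:x<\lambda_j\le2x\}$. Apply (4) with $\pi$ uniform on $S$. ∎

*Proof of Theorem 1.2(a) and (b).* Use Proposition B.1 with $\delta/2$ in place of $\delta$. The choice $x=1/(8t)$ gives (a), and also (b) when $t\le1/L$.

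For $t>1/L$, take $x=L(tL)^{-1/\theta}$, so that $tx\le tx^\theta L^{1-\theta}=1$. We have $(tL)^2=L/\ell(t)\le n^{1/\alpha}$. Hence, for any $\varepsilon'>0$,
$$
x/\ell(t)=(tL)^{2-1/\theta}\ge n^{-\varepsilon'}
$$
once $\theta$ is close enough to $\frac12$. For small $\varepsilon'$, this $x$ is admissible and (b) follows. ∎

## C Construction of the schedule

Fix a small $\varepsilon>0$, and set
$$
\sigma=n^\varepsilon/\beta,\qquad\bar\eta=n^{-3\varepsilon}\zeta,\qquad\text{so that}\qquad\sigma n\bar\eta=n^{-2\varepsilon}.
$$
We identify a function of $\lambda$ with its vector of values at the eigenvalues.

Delocalization gives $a_i^T\operatorname{diag}(u)a_i=n\sum_j\lambda_ju_jU_{ij}^2\le n^\varepsilon\lambda^Tu$ for $u\ge0$. The map (1) preserves $\preceq$. By induction, $\Sigma_k\preceq\operatorname{diag}(u_k)$, where
$$
u_{k+1}=G_{\eta_k}u_k,\qquad G_\eta=D_\eta+\sigma\eta^2\lambda\lambda^T,\qquad D_\eta=\operatorname{diag}\big((1-\eta\lambda)^2\big),\qquad u_0=\frac{R+\tilde R/\lambda}n.\tag{9}
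$$
In particular, $2\Psi_k\le\lambda^Tu_k$. A dyadic sum in Assumption 1.3 also gives
$$
\mathcal N(x):=\sum_j\min\{1,x/\lambda_j\}\le Cnx^\alpha\qquad(x\ge x_{\min}).\tag{10}
$$

### C.1 Relaxation by short steps

**Lemma C.1.** *Fix $\kappa\ge2$. Let $x\in[x_{\min},1]$ and $K=\lceil\kappa/(\bar\eta x)\rceil$. With $\varphi=(\lambda/x)e^{-\lambda/x}$ and $g=\min\{1,\lambda/x\}$,*
$$
G_{\bar\eta}^K\le D_{\bar\eta}^K+C\sigma\bar\eta x\,(\varphi g^T+g\varphi^T)+C\sigma^2\bar\eta^2x^2\mathcal N(x)\,gg^T.\tag{11}
$$
*Moreover, $K$ steps of size $\bar\eta$ give $\Psi_K\le CF(x)$.*

*Proof.* Write $D=D_{\bar\eta}$, and let $\mathcal K(m)=\sigma\bar\eta^2\lambda^TD^{m-1}\lambda$ for integers $m\ge1$. This kernel is nonincreasing. Its total mass is $\vartheta\le\sigma\bar\eta\sum_j\lambda_j\le\frac12$. Expanding the power gives
$$
G_{\bar\eta}^K=D^K+\sigma\bar\eta^2\sum_{a+b+m=K-1}h_m\,D^a\lambda\lambda^TD^b,\qquad h=\sum_{p\ge0}\mathcal K^{*p}.
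$$
We have $\sum_mh_m\le2$ and $\bar\eta\sum_{a<K}D^a\lambda\le Cg$. In each term, one of $a,b,m$ is at least $K/4$.

If $a\ge K/4$, then $D^a\lambda\le x\varphi$. These terms therefore sum to at most $C\sigma\bar\eta x\,\varphi g^T$. The case $b\ge K/4$ is symmetric.

If $m\ge K/4$, one of the $p$ arguments in the convolution is at least $m/p$. Thus
$$
\mathcal K^{*p}(m)\le p\vartheta^{p-1}\mathcal K(\lceil m/p\rceil)\le4p\vartheta^{p-1}\sigma\bar\eta^2\sum_j\lambda_j^2e^{-\lambda_j/(px)}\le Cp^4\vartheta^{p-1}\sigma\bar\eta^2x^2\mathcal N(x).
$$
Summing over $p,a,b$ gives the last term of (11).

For the loss, (10) gives $\lambda^TD^Ku_0\le CF(x)$, together with
$$
\lambda^T\varphi\le Cnx^{1+\alpha},\quad\lambda^Tg\le Cn,\quad\varphi^Tu_0\le CF(x)/x,\quad g^Tu_0\le F(x)/x^{1+\alpha}.
$$
Insert these into (11) and use $\sigma n\bar\eta\le1$. ∎

### C.2 Nested Chebyshev steps

Put $\tau_0=\bar\eta^{1/\alpha}=n^{-3\varepsilon/\alpha}L$. In this subsection, assume $\tau_0\ge x_{\min}$.

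Choose a constant $Q\ge4$ so large that $q=\lceil2\sqrt Q\log Q\rceil$ satisfies $2q+1\le Q^{1/2+\varepsilon}$, and that $4\log5\le\alpha\varepsilon\log Q$. Let $\tau_i=Q^{-i}\tau_0$. We use only levels with $\tau_i\ge n^{-2/\alpha}$, so that $5^i\le n^{\varepsilon/2}$.

Let $\mathcal S_0$ be the list of steps in Lemma C.1, with $x=\tau_0$ and $\kappa=2+2\log Q$. Given $\mathcal S_i$, let $r_1,\dots,r_q$ be the Chebyshev nodes of $[\tau_{i+1},\tau_i]$, in any order. Define the next list of steps $\eta$ by
$$
\mathcal S_{i+1}=(\mathcal S_i,\ 1/r_1,\ \mathcal S_i,\ 1/r_2,\ \dots,\ 1/r_q,\ \mathcal S_i).
$$
Then $|\mathcal S_{i+1}|\le(2q+1)|\mathcal S_i|$. The number of epochs in $\mathcal S_i$ is therefore
$$
\zeta|\mathcal S_i|\le Cn^{3\varepsilon}\tau_0^{-1}(\tau_0/\tau_i)^{1/2+\varepsilon}\le Cn^{6.5\varepsilon/\alpha}(L\tau_i)^{-1/2}.\tag{12}
$$

The normalized Chebyshev polynomial $P(\lambda)=\prod_l(1-\lambda/r_l)$ satisfies $|P|\le1$ on $[0,\tau_i]$. On $[\tau_{i+1},\tau_i]$ it satisfies $P^2\le4e^{-4q/\sqrt Q}\le Q^{-7}$.

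Let $\mathcal G_i$ be the product of the matrices $G_\eta$ along $\mathcal S_i$, and let $d_i(\lambda)=\prod_{\eta\in\mathcal S_i}(1-\eta\lambda)^2$. We bound the accumulated noise using
$$
\omega=\min\Big\{1,\frac{\tau_0}\lambda\Big\}+\bar\eta\lambda,\qquad v_i=\begin{cases}\lambda/\tau_i,&\lambda<\tau_i,\\ Q^{2q+2}\,\omega\,\tau_i/\lambda,&\lambda\ge\tau_i.\end{cases}
$$
Note that $\min\{1,\tau_i/\lambda\}\le\omega\le2$. By (10), $\sum_j\omega(\lambda_j)\le Cn\bar\eta$.

**Lemma C.2.** *There is a constant $K_0\ge q$ such that, with $K_i=5^iK_0\le n^\varepsilon$:*

*(i) $d_i\le1$ for $\lambda<\tau_i$, and $d_i\le Q^{-4}(\tau_i/\lambda)^3$ for $\lambda\ge\tau_i$;*

*(ii) $\mathcal G_i\le\operatorname{diag}(d_i)+K_i\sigma\,v_iv_i^T$.*

*Proof.* For $i=0$, part (i) follows from $d_0\le e^{-2\kappa\lambda/\tau_0}$. Part (ii) follows from (11), because $\varphi\le Cv_0$, $\bar\eta\tau_0g\le v_0$ and $\sigma\mathcal N(\tau_0)\le1$.

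Assume both claims for $i$. Call $\lambda$ *slow* if $\lambda<\tau_{i+1}$, *intermediate* if $\tau_{i+1}\le\lambda<\tau_i$, and *fast* if $y:=\lambda/\tau_i\ge1$. Let $\eta$ be any of the new steps $1/r_l$, and call $(1-\eta\lambda)^2d_i$ a *pair*. The definitions and (i) give the following bounds.

| | slow | intermediate | fast |
|---|---|---|---|
| $\eta\lambda$ | $\le v_{i+1}\le1$ | $\le Q$ | in $[1,Qy]$ |
| $d_i$ | $\le1$ | $\le1$ | $\le Q^{-4}y^{-3}$ |
| a pair | $\le1$ | $\le Q^2$ | $\le Q^{-2}$ |
| $v_i$ | $=v_{i+1}/Q$ | $\le1\le Q^{-2q-1}v_{i+1}$ | $=Qv_{i+1}$ |

**Part (i).** We have $d_{i+1}=d_i^{q+1}P^2$. The bounds on $P$ handle slow and intermediate $\lambda$. For fast $\lambda$, we have $d_{i+1}\le Q^{-4-2q}y^{-3}\le Q^{-4}(Qy)^{-3}$.

**Part (ii).** The matrix $\mathcal G_{i+1}$ is a product of $2q+1$ nonnegative factors. Each is at most a diagonal matrix plus a rank-one matrix. The rank-one part is $K_i\sigma v_iv_i^T$ for a copy of $\mathcal S_i$, and $\sigma(\eta\lambda)(\eta\lambda)^T$ for a new step. Expand the product of these bounds.

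Let $E$ denote a product of at most $q$ pairs. The table gives
$$
\eta\lambda\,d_iE\le v_{i+1},\qquad v_i\le Qv_{i+1},\qquad v_iE\le v_{i+1}/Q\ \text{ if $E$ contains a pair}.\tag{13}
$$
For the first bound in the fast range, we also use $v_{i+1}\ge y^{-2}$.

Consider first the terms with exactly one rank-one factor, measured in units of $\sigma v_{i+1}v_{i+1}^T$. By (13), each new step contributes at most $1$. Each of the two outer copies of $\mathcal S_i$ contributes at most $K_i$, and each inner copy at most $K_iQ^{-2}$. The total is at most $q+3K_i$.

In a term with several rank-one factors, consecutive ones are joined by a scalar. This scalar is the sum over the spectrum of one of
$$
v_i^2(1-\eta\lambda)^2E,\qquad v_i\,\eta\lambda\,E,\qquad\eta\eta'\lambda^2d_iE,
$$
where $\eta,\eta'$ are new steps. Each expression is at most $C\omega$. For $\lambda<\tau_i$, each is bounded and $\omega\ge1$. For fast $\lambda$, they are at most $C\omega^2$, $C\omega$ and $1/y\le\omega$, respectively.

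Every rank-one factor after the first therefore multiplies the bound by at most $CK_i\sigma n\bar\eta\le Cn^{-\varepsilon}$. The two end vectors are at most $Qv_{i+1}$, by (13). There are at most $2^{2q+1}$ such terms, and all constants are independent of $i$. For large $n$ these terms contribute at most $K_i$ units.

Finally, $q+4K_i\le K_{i+1}$. ∎

### C.3 Proof of Theorem 1.2(c)

We claim that, for each $x\in[x_{\min},1]$, some schedule reaches loss at most $CF(x)$ within
$$
n^{7\varepsilon/\alpha}\min\{x^{-1},(Lx)^{-1/2}\}\tag{14}
$$
epochs.

For $x\ge\tau_0$, use Lemma C.1 with $\kappa=2$. It takes at most $Cn^{3\varepsilon}/x$ epochs, and $1/x\le(\tau_0x)^{-1/2}$.

For $x<\tau_0$, use $\mathcal S_i$ for the first $i$ with $\tau_i\le x$. By (12), its length is at most (14). Lemma C.2 gives
$$
2\Psi_{|\mathcal S_i|}\le\lambda^T\operatorname{diag}(d_i)u_0+K_i\sigma(\lambda^Tv_i)(v_i^Tu_0).
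$$
Put $F_i=(R\tau_i+\tilde R)\mathcal N(\tau_i)/n$. By monotonicity and (10), $F_i\le CF(x)$. The first term above is at most $F_i$. Also,
$$
\lambda^Tv_i\le C\tau_i\sum_j\omega(\lambda_j)\le C\tau_in\bar\eta,\qquad v_i^Tu_0\le CF_i/\tau_i.
$$
So the second term is at most $Cn^{-\varepsilon}F_i$, which proves the claim.

Now take $x=n^{14\varepsilon/\alpha}\ell(t)$. Then (14) is at most $t$, and we pad the schedule with zero steps. If $x>1$, the zero schedule already has loss at most $CF(x)$. Since $F(x)\le n^{28\varepsilon/\alpha}F(\ell(t))$, the result follows after rescaling $\varepsilon$. ∎

## D Square Gaussian matrices

*Proof of Theorem 3.1.* Let $\mu$ be the Marchenko–Pastur law with density $\frac1{2\pi}\sqrt{(4-x)/x}$ on $(0,4]$. We use [20, Theorem 2.7(iii)–(iv)]. For every $\varepsilon>0$, outside an event of probability smaller than any inverse power of $n$, we have $\lambda_n\le5$ and
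$$
\big|\lambda_{\lceil n\mu((0,x])\rceil}-x\big|\le n^{\varepsilon-1}(\sqrt x+1/n)\qquad\text{for all }0<x\le2.
$$
So the square root of this eigenvalue is within $Cn^{\varepsilon-1}$ of $\sqrt x$. Since $\mu((0,x])$ is Lipschitz in $\sqrt x$, the counting error in Assumption 1.3 is $O(n^\varepsilon)$.

The matrix $U$ is Haar distributed, so $\Pr(|U_{ij}|>u)\le2e^{-cnu^2}$ [1, Appendix C]. By Borel–Cantelli, delocalization and Assumption 1.3 hold almost surely, with $\alpha=\frac12$ and $L=\zeta^2$. Part (i) is now Theorem 1.2, because $t\le n^{2-\delta}/\beta$ implies $n\sqrt{\ell(t)}\ge n^{\delta/2}$.

**Lower bounds in (ii).** Take $\varepsilon<\delta/6$. Apply Proposition B.1 with $\varepsilon$ in place of $\delta$, with $x=n^{-2+2\varepsilon}\le L$ and $\theta=(1-\varepsilon)/2$. Since $\Psi_0\le C(R+\tilde R)$, every schedule satisfies
$$
\Psi_k\ge n^{-3}\Psi_0\exp(-Ck\beta^2n^{2\varepsilon-3}).
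$$
For constant stepsizes, the same bound holds with $\beta$ in place of $\beta^2$. Both claims follow, because $\log(n^{-3}/\mathrm{tol})\ge\frac14\log(1/\mathrm{tol})$.

**Upper bound in (ii).** We have $n\sqrt{\tau_0}=\beta n^{-3\varepsilon}\ge n^{\delta/2}$, so Appendix C.2 applies. Take the first $i$ with $\tau_i\le n^{-2-\varepsilon}$. By (12), $|\mathcal S_i|\le n^{3+14\varepsilon}/\beta^2$.

The variable $n^2\lambda_1$ converges in law to a strictly positive limit [21]. Hence $\lambda_1\ge\tau_i$ with probability tending to one.

Let $\Pi$ be the product of the matrices $I-\eta\widehat H$ along $\mathcal S_i$. Applying (9) to the reversed list, started from the identity, gives $\mathbb E[\Pi^T\Pi]\preceq\operatorname{diag}(\mathcal G_i^T\mathbf 1)$. Since $v_i\le C\omega$, Lemma C.2 bounds every entry of $\mathcal G_i^T\mathbf 1$ by $Q^{-4}+Cn^{-\varepsilon}\le\frac12$.

Each repetition of $\mathcal S_i$ therefore at least halves the expected squared distance to the solution. As $\lambda_n/\lambda_1\le n^3$ and $\mathrm{tol}\le n^{-4}$, it suffices to use $C\log(1/\mathrm{tol})$ repetitions. Rescaling $\varepsilon$ completes the proof. ∎
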